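\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\def\X{\mathbf{x}}
\def\Y{\mathbf{y}}
\def\W{\boldsymbol{\omega}}
\def\I{\mathbf{I}}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\eps{\epsilon}
\def\MMD{\mathrm{MMD}}
\def\MMDb{\mathrm{MMD}_{\mathrm{b}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\LARGE How Many Sinusoids Does the MMD Need?\\[4pt]
Tight Bounds for Ensembles of Circular Discrepancy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
FastMMD \citep{Zhao15} approximates the maximum mean discrepancy (MMD) by wrapping two samples on random circles and adding one sinusoid for every point on every circle. With $N$ points per sample, it needs order $N^2$ sinusoids in the worst case to reach the statistical accuracy $N^{-1/2}$. We determine how far this count can be reduced. Among all algorithms that see the data only through sinusoids at frequencies drawn from the spectral measure of a normalized shift-invariant kernel, the optimal worst-case count for additive error $\eps$ is $\Theta(\eps^{-2}\log(1/\eps))$. If the sinusoids must be selected in advance, it is $\Theta(\eps^{-2}\log^2(1/\eps))$. Both lower bounds already hold for two-sample testing with the Gaussian kernel in dimension $d\ge\eps^{-7}$. The upper bounds need no assumption on the data or the dimension. They give an estimator with error $O(N^{-1/2})$, and a test with MMD separation $O(N^{-1/2})$, in expected time $O(dN\log N)$ plus the time to draw $O(N)$ frequencies. To our knowledge, earlier near-linear methods with this accuracy restrict the dimension, the data or the kernel further.

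\section{Introduction}

A two-sample test decides whether two sets of observations come from the same distribution. The maximum mean discrepancy is a standard statistic for this purpose \citep{Gretton12}. For a bounded kernel and $N$ observations per sample, the empirical MMD is within $O(N^{-1/2})$ of its population value in every dimension $d$. For the usual kernels this is the minimax rate, both for estimation \citep{Tolstikhin16} and for testing against alternatives separated in MMD \citep{Kim23}. Direct computation costs $O(N^2d)$, so one would like a cheaper approximation whose own error is also $O(N^{-1/2})$.

The first accelerations discard pairs of points. The linear-time statistic \citep{Gretton12} and the B-test \citep{Zaremba13} are of this type, and they lose the optimal rate unless their cost is quadratic \citep[Proposition~2]{Domingo23}. \citet{Zhao15} sample frequencies instead, following \citet{Rahimi07}. Each frequency wraps the data on a circle, and the squared MMD is the mean squared \emph{circular discrepancy} of the wrapped samples. Their method, FastMMD, averages over $L$ circles and evaluates $2LN$ sinusoids.

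Later work reaches the optimal rate in subquadratic time under additional conditions. \citet{Choi24} show that FastMMD attains it in linear time for special classes of distributions, and \citet{Mukherjee25} study a regularized variant under spectral assumptions. Kernel thinning \citep{Domingo23} and Nystr\"om tests \citep{Chatalic25} use tail or spectral decay. Polynomial sketches treat the Gaussian kernel at a cost that grows with the radius of the data \citep{Phillips20}. Most recently, \citet{Choi26} removed the tail assumptions for products of certain one-dimensional kernels. Their running time contains a factor $(\log N)^{\Theta(d)}$ and is subquadratic for $d=o(\log N/\log\log N)$.

We ask what can be done with the sinusoids of FastMMD if an algorithm may choose which points to wrap on which circles, and may combine the results in any way. There are three contributions.

1. For every normalized shift-invariant kernel we give an unbiased approximation of the squared empirical MMD with variance $O(\MMD^2/n+1/n^2)$, using $O(n\log n)$ sinusoids in expectation. Taking $n\asymp N$ gives the rate $N^{-1/2}$ in expected time $O(dN\log N)$, apart from drawing frequencies, for all distributions and dimensions.

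2. We prove that the logarithm is necessary. For the Gaussian kernel in dimension $d\ge\eps^{-7}$, a test that uses only sinusoids at randomly drawn frequencies needs $\Omega(\eps^{-2}\log(1/\eps))$ of them to detect an MMD of $\eps$. The test may be adaptive, may reuse points, and has unlimited computing time.

3. In the same model we prove that fixing the sinusoids in advance costs exactly one more logarithm. \citet{Zhao15} noted that the amplitude on a circle can be accumulated sequentially. Reacting to the partial sums turns out to improve the order of the cost.

The algorithm combines two known ideas. Spending little effort on many circles and much effort on a few is Levin's work investment strategy \citep{Levin87,Goldreich14}. It also underlies multilevel Monte Carlo for nested expectations, where \citet{Giles19} choose inner sample sizes adaptively. Abandoning a coin as soon as a random walk turns against it comes from work on populations of coins \citep{Chandrasekaran14,Lee21}. Lower bounds for adaptive algorithms on such populations are given by \citet{Jamieson16} and \citet{Lee21}. Our lower bound needs two further steps. We show that the costs of searching different scales add up. We also show that a hard population is realized by the Gaussian kernel, although the angles of one point on different circles are dependent.

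\section{Sequential MMD for Shift-Invariant Kernels}

We first recall FastMMD and the reason it can be slow. Then we give the sequential method and its guarantees.

\subsection{Overview of FastMMD}

Throughout, $K$ is a real, continuous, shift-invariant positive definite kernel on $\mathbb{R}^d$ with $K(\X,\X)=1$. Bochner's theorem gives a probability measure $p$, the spectral measure, with $K(\X,\Y)=\E_{\W\sim p}\,e^{\ii\W'(\X-\Y)}$. For distributions $P,Q$, the distance between their kernel mean embeddings is $\MMD(P,Q)$. For finite samples $X_1,X_2$, we write $\MMDb$ for the MMD of their empirical distributions. Put
\[
f(\W)=\frac12\bigg(\frac1{|X_1|}\sum_{\X\in X_1}e^{\ii\W'\X}-\frac1{|X_2|}\sum_{\Y\in X_2}e^{\ii\W'\Y}\bigg).
\]
The circular discrepancy at $\W$ is the amplitude $A(\W)=2|f(\W)|$, and
\begin{equation}\label{eq:ensemble}
\MMDb^2=\E_{\W\sim p}\,A(\W)^2=4\,\E|f(\W)|^2 .
\end{equation}
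FastMMD returns $\big[L^{-1}\sum_{k\le L}A(\W_k)^2\big]^{1/2}$ for independent $\W_k\sim p$. The expectation in \eqref{eq:ensemble} may be carried by rare circles, an obstacle noted by \citet{Chwialkowski15}. The following example quantifies it.

\begin{claim}\label{cl:fast}
For the Gaussian kernel on $\mathbb{R}$ and each $m$, there are two samples of $m$ points on which FastMMD with $L\le m/400$ errs by more than $0.4/\sqrt m$ with probability at least $3/4$.
\end{claim}

The proof is in Appendix~A.1. Repeating all points equally often changes nothing. So accuracy $O(N^{-1/2})$ on samples of size $N$ forces $L=\Omega(N)$.

\subsection{Sequential Approximation of MMD}

A \emph{draw} on the circle $\W$ is $\xi=(e^{\ii\W'\X}-e^{\ii\W'\Y})/2$, where $\X\in X_1$ and $\Y\in X_2$ are picked uniformly, independently and with replacement. It costs two sinusoid evaluations, and it satisfies $|\xi|\le1$ and $\E[\xi\mid\W]=f(\W)$. About $|f(\W)|^{-2}$ draws suffice to measure a circle. We therefore sort circles by the size of their amplitude.

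Fix an integer $h\ge1$ and let $n=2^h$. All draws below are fresh.

\begin{definition}
For $0\le j<h$, a \emph{batch} at level $j$ consists of $32\cdot2^j$ draws. It is \emph{large} if their mean has modulus at least $2^{-j/2}$, and \emph{small} otherwise. \emph{Screen $j$} takes such batches one at a time. It fails as soon as the small batches outnumber the large ones, and it succeeds if this has not happened after $2h$ batches. The \emph{level} $J$ of a circle is the first $j$ whose screen succeeds, with $J=h$ if all screens fail.
\end{definition}

Only the screens up to $j$ are needed to decide whether $J=j$. Algorithm~\ref{alg} estimates the contribution of each level to \eqref{eq:ensemble} separately.

\begin{algorithm}[!htbp]
\caption{Sequential ensemble of circular discrepancy}\label{alg}
\textbf{Input:} Samples $X_1,X_2$; a sampler for $p$; $n=2^h$.\\
\textbf{Output:} Approximations $V$ of $\MMDb^2$ and $\widehat{\MMD}$ of $\MMDb$.
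\begin{algorithmic}[1]
\STATE $V\leftarrow0$.
\FOR{$j=0,\dots,h$ and $k=1,\dots,n/2^j$}
\STATE Draw a new frequency $\W\sim p$.
\STATE Run screens $0,\dots,\min(j,h-1)$, stopping at the first success.
\IF{$J=j$}
\STATE Compute two independent means $Z_1,Z_2$ of $2^j$ draws each.
\STATE $V\leftarrow V+4\,(2^j/n)\re(Z_1\overline{Z_2})$.
\ENDIF
\ENDFOR
\STATE $\widehat{\MMD}\leftarrow\sqrt{\max(V,0)}$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity and Approximation Guarantees}

A screen whose threshold is well above the amplitude fails after $O(1)$ batches on average. A screen that runs to the end takes $2h$ batches, but a circle meets only $O(1)$ such screens on average. The number of levels and the length of a screen thus enter the cost as a sum.

\begin{theorem}[Upper Bound]\label{th:upper}
For every kernel as above and all samples, Algorithm~\ref{alg} satisfies
\begin{gather*}
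\E V=\MMDb^2,\qquad \Var V\le\frac{216\,\MMDb^2}{n}+\frac{96}{n^2},\\
\E\big(\widehat{\MMD}-\MMDb\big)^2\le\frac{312}{n}.
\end{gather*}
It draws fewer than $2n$ frequencies and evaluates at most $2000\,nh$ sinusoids in expectation. The same output can be computed from at most $300\,nh^2$ sinusoids selected in advance.
\end{theorem}

The proof is in Appendix~A.2. The constants have not been optimized. Each sinusoid takes $O(d)$ arithmetic operations.

\subsection{Tests Based on the Sequential Statistic}

\begin{corollary}\label{co:test}
Let $X_1,X_2$ be independent i.i.d.\ samples from $P,Q$, each of size at least $N\ge2$, and let $n$ be the least power of two with $n\ge N$. Then Algorithm~\ref{alg} takes expected time $O(dN\log N)$, plus the time to draw $O(N)$ frequencies, and
\[
\E\big(\widehat{\MMD}-\MMD(P,Q)\big)^2\le400/N .
\]
The test that rejects when $\widehat{\MMD}>20/\sqrt{\alpha N}$ has level $\alpha$. Its power is at least $1-\beta$ whenever $\MMD(P,Q)>20(\alpha^{-1/2}+\beta^{-1/2})/\sqrt N$.
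\end{corollary}

\begin{proof}
The two empirical embeddings are independent means of unit vectors. Hence
\begin{equation}\label{eq:sampling}
\E\big(\MMDb-\MMD(P,Q)\big)^2\le2/N .
\end{equation}
Combine this with Theorem~\ref{th:upper}, using $\sqrt{312}+\sqrt2<20$, and apply Markov's inequality.
\end{proof}

\section{Limits of Ensembles of Circular Discrepancy}

We now show that no other use of the random circles is better in the worst case by more than a constant factor.

\subsection{Sinusoid Algorithms and Lower Bounds}

\begin{definition}
A \emph{sinusoid algorithm with budget $M$} receives independent frequencies $\W_1,\dots,\W_M\sim p$, drawn independently of the data. It knows the kernel and the sample sizes, and it may use randomness and unlimited computation. Its only access to the data is through at most $M$ evaluations. In an evaluation it names a data point $\X$, by sample and index, and a frequency $\W_k$, and it receives the exact angle $\W_k'\X \bmod 2\pi$. It is \emph{nonadaptive} if all evaluations are chosen before any answer is received.
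\end{definition}

This class contains FastMMD with independent frequencies. It also contains the variants suggested by \citet{Zhao15}, which use the Mallows distance on each circle or another norm across circles.

\begin{theorem}[Lower Bound]\label{th:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$ and $d\ge\eps^{-7}$, let $K$ be a Gaussian kernel on $\mathbb{R}^d$, and let the sample sizes be arbitrary. Consider a test that is a sinusoid algorithm with budget
\[
M\le c\,\eps^{-2}\log(1/\eps),
\]
or a nonadaptive one with budget $M\le c\,\eps^{-2}\log^2(1/\eps)$. Then there are distributions $P,Q$ with $\MMD(P,Q)\ge\eps$ such that, on i.i.d.\ samples,
\[
\Pr\nolimits_{P,Q}[\text{\rm reject}]\le\Pr\nolimits_{Q,Q}[\text{\rm reject}]+1/10 .
\]
\end{theorem}

The proof is in Appendices~A.3 and A.4. Let $M_{\rm ad}(\eps)$ be the least budget such that, for every dimension and kernel, some sinusoid algorithm approximates $\MMDb$ within $\eps$ with probability at least $2/3$ on every pair of samples. Define $M_{\rm na}(\eps)$ in the same way for nonadaptive algorithms.

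\begin{theorem}[Optimal Number of Sinusoids]\label{th:main}
As $\eps\to0$,
\[
M_{\rm ad}(\eps)=\Theta\big(\eps^{-2}\log(1/\eps)\big),\qquad
M_{\rm na}(\eps)=\Theta\big(\eps^{-2}\log^2(1/\eps)\big).
\]
The lower bounds hold for the Gaussian kernel in any dimension $d\ge\eps^{-7}$ and for samples of any size $N\ge40\eps^{-2}$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} with the least power of two $n\ge1872\eps^{-2}$. Its error exceeds $\eps$ with probability at most $1/6$. In the adaptive case, stop it after $12000\,nh$ evaluations, which happens with probability at most $1/6$.

Conversely, take an algorithm with the stated accuracy. By \eqref{eq:sampling}, on i.i.d.\ samples it is within $2\eps$ of $\MMD(P,Q)$ with probability at least $2/3-1/20>0.6$. Reject when its output exceeds $2\eps$. This test has size below $0.4$, and power above $0.6$ whenever $\MMD(P,Q)\ge5\eps$. Apply Theorem~\ref{th:lower} with $5\eps$ in place of $\eps$.
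\end{proof}

Some growth of the dimension is needed in Theorem~\ref{th:lower}. The exact angles at $d+1$ Gaussian frequencies almost surely determine a point. So $O(d\eps^{-2})$ evaluations reveal a random subsample large enough to approximate the MMD.

\subsection{Blurred Arithmetic Progressions}\label{sec:hard}

By scaling, take $K(\X,\Y)=e^{-\|\X-\Y\|^2/2}$. Let $\mathcal S$ be the set of powers of four in $[\eps^{-1/20},\eps^{-1/10}]$. For small $\eps$ we have $|\mathcal S|\ge\log(1/\eps)/30$. Put $R=1/\eps$, and for $m\in\mathcal S$ define $b$ and $s$ by
\[
b=b_m=\eps\sqrt{2m}=e^{-s^2/2}.
\]
Let $\mathbf g\sim\mathcal N(\mathbf 0,\I/d)$, and let $z$ be independent and uniform on $\{0,\dots,m-1\}$. For $\mathbf u,\mathbf v\in\mathbb R^d$, set
\[
Q=\text{law of }R\mathbf g,\qquad
P_{m,\mathbf u,\mathbf v}=\text{law of }R(\mathbf u+z\mathbf v)+s\mathbf g .
\]
Two independent points of $P_{m,\mathbf u,\mathbf v}$ share $z$ with probability $1/m$. By Jensen's inequality, their mean kernel value is at least $e^{-s^2}/m=2\eps^2$. Also, $\E K(\X,R\mathbf g)\le(1+R^2/d)^{-d/2}\le e^{-R^2/4}$ for every $\X$. Therefore, for small $\eps$ and all $\mathbf u,\mathbf v$,
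\begin{equation}\label{eq:sep}
\MMD^2(P_{m,\mathbf u,\mathbf v},Q)\ge2\eps^2-2e^{-R^2/4}\ge\eps^2 .
\end{equation}

We draw $\mathbf u,\mathbf v$ independently from $\mathcal N(\mathbf0,\I/d)$ and hide them from the algorithm. On most circles the $m$ terms of the progression spread out and nearly cancel. On a fraction of order $1/m$ they line up and produce an amplitude of order $b_m$. The algorithm does not know $m$, so it must search for all these amplitudes.

\subsection{Why the Scales Add Up}

One evaluation might help to search many scales at once. The next claim is what excludes this. For angles $\theta_1,\dots,\theta_t$ on one circle and $\mu\in\mathbb C$, let
\begin{equation}\label{eq:lr}
\Lambda(\mu)=\prod_{l=1}^t\big(1+2\re(\bar\mu e^{\ii\theta_l})\big).
\end{equation}
This is the likelihood ratio of a circular distribution with first harmonic $\mu$ against the uniform distribution. To become large, it must cross the interval $[3/2,4]$. At any moment it is doing so at only a bounded number of scales.

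\begin{claim}\label{cl:two}
For any angles and any $\zeta\in\mathbb C$ with $|\zeta|=1$, the set of $r\in(0,1/4]$ with $\Lambda(r\zeta)\in[3/2,4]$ is contained in two intervals of the form $[a,8a]$.
\end{claim}

\begin{proof}
Let $c_l=2\re(\bar\zeta e^{\ii\theta_l})$, $S_1=\sum c_l$ and $S_2=\sum c_l^2$. For $|x|\le1/2$ we have $x-x^2\le\log(1+x)\le x-x^2/4$. Hence
\[
rS_1-r^2S_2\le\log\Lambda(r\zeta)\le rS_1-r^2S_2/4 .
\]
If $\Lambda(r\zeta)\ge3/2$, then $S_1,S_2>0$, $r\ge0.4/S_1$ and $r\le4S_1/S_2$. If $r\ge S_1/(2S_2)$, this places $r$ in $[S_1/(2S_2),4S_1/S_2]$. Otherwise $rS_1/2\le\log\Lambda(r\zeta)\le\log4$, so $r\in[0.4/S_1,3.2/S_1]$.
\end{proof}

\section{Conclusions}

At statistical accuracy, the worst-case number of sinusoids in FastMMD can be lowered from order $N^2$ to $N\log^2N$ by a fixed design, and to $N\log N$ by a sequential one. Neither order can be improved by algorithms that see only angles on randomly drawn circles. These lower bounds do not cover algorithms that choose their own frequencies or read coordinates directly, and we do not know whether such algorithms can reach time $O(dN)$. The least dimension in which the logarithms are necessary is also open. We have not run experiments, and the constants in the screens would need tuning for practical use.

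\section*{Appendix}

Densities on the circle are taken with respect to the uniform probability measure. We use the following bound on the Dirichlet kernel. If $\varphi$ is uniform on $[-\pi,\pi]$, then $U=|\varphi|/\pi$ is uniform on $[0,1]$, and
\begin{equation}\label{eq:dir}
\bigg|\frac1m\sum_{z=0}^{m-1}e^{\ii z\varphi}\bigg|\le\min\Big(1,\frac1{mU}\Big).
\end{equation}

\subsection*{A.1 Proof of Claim~\ref{cl:fast}}

Take $X_1=\{T,2T,\dots,mT\}$ and $X_2=X_1+mT$. As $T\to\infty$, $\MMDb^2\to2/m$, and the angles $T\omega_k\bmod2\pi$ converge in total variation to independent uniform angles. For uniform angles, \eqref{eq:dir} gives $A(\omega_k)\le2/(mU_k)$. With probability at least $0.9$, all $U_k\ge1/(10L)$. Moreover,
\[
\E\big[A(\omega_k)^2;\,U_k\ge1/(10L)\big]\le40L/m^2 .
\]
By Markov's inequality, with probability at least $0.8$ the squared output is at most $400L/m^2\le1/m$. Since $\sqrt2-1>0.4$, a large $T$ proves the claim. \qed

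\subsection*{A.2 Proof of Theorem~\ref{th:upper}}

\begin{claim}\label{cl:level}
Fix $\W$, write $f=f(\W)$, and run the screens until $J$ is determined. Let $B_j$ be the expected number of batches used at level $j$. Then
\[
|f|^4\,\E2^J\le23|f|^2,\qquad \E2^{-J}\le4|f|^2+\frac3n,\qquad \sum_{j<h}B_j\le15h .
\]
\end{claim}

\begin{proof}
Let $j_0$ be the least $j\ge0$ with $2^j|f|^2>1/4$, and let $j_0=\infty$ if $f=0$. When $f\ne0$, we have $1/4<2^{j_0}|f|^2\le1$. By Chebyshev's inequality, the mean of a batch at level $j$ is at distance at least $2^{-j/2}/2$ from $f$ with probability at most $1/8$.

If $j<j_0$, a batch is therefore large with probability at most $1/8$. Surviving $r$ batches requires at least $r/2$ large ones, which has probability at most $2^r8^{-r/2}=2^{-r/2}$. Such a screen uses at most $4$ batches in expectation and succeeds with probability at most $1/n$.

If $j\ge j_0+4$, then $|f|>2\cdot2^{-j/2}$, so a batch is small with probability at most $1/8$. By the gambler's ruin formula, the screen fails with probability at most $1/7$. Hence $\Pr[J\ge j_0+4+r]\le7^{-r}$ for $r\ge0$.

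For $f\neq0$ it follows that $\E2^J\le2^{j_0+4}\sum_{r\ge0}(2/7)^r\le23\cdot2^{j_0}$. This proves the first bound, which is trivial for $f=0$. For the second, the events $J\ge j_0$, $J=h$ and $J<\min(j_0,h)$ contribute at most $4|f|^2$, $1/n$ and $2/n$, respectively. For the third, the levels below $j_0$ contribute at most $4h$. The expected number of other screens that are run is at most $4+7/6$, and each uses at most $2h$ batches.
\end{proof}

Consider one iteration of the loop with index $j$. Given $\W$ and $J=j$, the variable $\re(Z_1\overline{Z_2})$ has mean $|f|^2$. Its second moment is at most
\[
(|f|^2+2^{-j})^2\le2|f|^4+2\cdot4^{-j}.
\]
There are $n/2^j$ such iterations, so $\E V=4\sum_j\E[|f|^2;J=j]=\MMDb^2$. All iterations are independent. By Claim~\ref{cl:level},
\[
\Var V\le\frac{32}{n}\,\E\big[2^J|f|^4+2^{-J}\big]
\le\frac{32}n\Big(27\,\E|f|^2+\frac3n\Big)=\frac{216\,\MMDb^2}n+\frac{96}{n^2}.
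\]
If $\MMDb^2\ge1/n$, use $|\widehat{\MMD}-\MMDb|\le|V-\MMDb^2|/\MMDb$. Otherwise use $(\widehat{\MMD}-\MMDb)^2\le|V-\MMDb^2|$. The mean squared error is at most $312/n$ in the first case and $\sqrt{312}/n$ in the second.

With $B_h=0$, the expected number of draws is at most
\[
\sum_{j=0}^h\frac n{2^j}\Big(2\cdot2^j+\sum_{l\le j}32\cdot2^lB_l\Big)\le2n(h+1)+64n\sum_{l<h}B_l\le964\,nh .
\]
Taking in advance every draw that might be used replaces $B_l$ by $2h$, and gives at most $132\,nh^2$ draws. Each draw costs two evaluations. \qed

\subsection*{A.3 Preliminary for the Proof of Theorem~\ref{th:lower}}

From now on $\eps\to0$ and $M\le\eps^{-2}\log^2(1/\eps)$. All $o(1)$ terms are uniform in $m\in\mathcal S$, in $d\ge\eps^{-7}$, in the sample sizes and in the algorithm. Note that $b^2\le2\eps^{1.9}$.

The \emph{independent model} has $M$ circles, and circle $k$ has a hidden parameter $\mu_k\in\mathbb C$. Each request to circle $k$ returns a fresh angle with density $1+2\re(\bar\mu_ke^{\ii\theta})$. Under the null, all $\mu_k=0$. Under alternative $m$, the $\mu_k$ are independent with the law $\pi_m$ of
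\[
\mu=\frac{b_m}m\sum_{z=0}^{m-1}e^{\ii(\psi+z\varphi)},\qquad\varphi,\psi\text{ independent uniform angles}.
\]

\begin{claim}\label{cl:red}
For each test with budget $M$, there is a test in the independent model with at most $M$ requests and the following properties. It does not depend on $m$, and it is nonadaptive if the original test is. Its rejection probability under the null is within $o(1)$ of the original one under $(Q,Q)$. Its rejection probability under alternative $m$ is within $o(1)$ of the original one under $(P_{m,\mathbf u,\mathbf v},Q)$, averaged over $\mathbf u,\mathbf v$.
\end{claim}

\begin{proof}
We may assume that no evaluation is repeated. Given $\mathbf u,\mathbf v$, the points in each sample are i.i.d. After relabeling them in order of first use, only the first $M$ points of each sample are touched.

\emph{Step 1: a table of angles.} Let $\Omega$ be the $M\times d$ matrix of frequencies, and let $\Gamma=\Omega\Omega'/d$. Then $\E\|\Gamma-\I\|_F^2\le2M^2/d$. The data involve at most $2M+2$ independent $\mathcal N(\mathbf0,\I/d)$ vectors, including $\mathbf u$ and $\mathbf v$. Given $\Omega$, their images under $\Omega$ are independent with law $\mathcal N(\mathbf0,\Gamma)$. When $\|\Gamma-\I\|_F\le1/2$,
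\[
\mathrm{KL}\big(\mathcal N(\mathbf0,\Gamma)\,\|\,\mathcal N(\mathbf0,\I)\big)\le\|\Gamma-\I\|_F^2/2 .
\]
Since $M^3/d=o(1)$, Pinsker's inequality lets us replace these images by standard Gaussian vectors independent of $\Omega$, at a cost $o(1)$ in total variation.

A wrapped $\mathcal N(0,\sigma^2)$ variable has density $1+2\sum_{r\ge1}e^{-r^2\sigma^2/2}\cos r\theta$. We replace the $O(M^2)$ variables with $\sigma=R$ by uniform angles, at a total cost $O(M^2e^{-R^2/2})$. For $\sigma=s$ we replace the density by
\[
w(\theta)=1+2b\cos\theta .
\]
Coupling only the entries that are evaluated, this costs $O(Mb^4)=o(1)$.

Under the null, all answers are now independent and uniform. The same holds for the second sample under the alternative. So we regard $\Omega$ and the answers for the second sample as internal randomness of the test. Under the alternative, the first sample follows this model.

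\smallskip
\emph{Model A.} Point $i$ has a hidden uniform $z_i\in\{0,\dots,m-1\}$, and circle $k$ has hidden uniform angles $\varphi_k,\psi_k$. These variables are independent. Given them, the entries $\theta_{ik}$ are independent with densities $w(\theta-\psi_k-z_i\varphi_k)$.
\smallskip

\emph{Step 2: two hybrid models.} Let $D=\lceil\sqrt M\,\rceil$. Call an evaluation \emph{early} if it is among the first $D$ on its circle, and \emph{late} otherwise. At most $M/D\le D$ circles have late evaluations. Hence each point has at most $D$ late evaluations.

\smallskip
\emph{Model B.} Early answers are independent and uniform. Late answers are as in Model A.

\emph{Model C.} This is Model B with a fresh copy of $z_i$ for each late answer.
\smallskip

Running the test in Model C, with the early answers generated internally, is a test in the independent model under alternative $m$. Under the null of that model, the same procedure sees only uniform answers. It remains to prove that the transcripts in Models A, B and C are within $o(1)$ in total variation. We use two facts.

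First, suppose that two models give the next answer the conditional densities $q_t$ and $\tilde q_t$, both with values in $[1-2b,1+2b]$. The conditioning is on the past and on side information that has the same law in both models. By the chain rule and the bound $\mathrm{KL}\le\chi^2$, the divergence between the transcripts is at most
\begin{equation}\label{eq:chain}
2\,\E\sum_{t\le M}\|q_t-\tilde q_t\|_\infty^2 ,
\end{equation}
with the expectation taken in the first model.

Second, put $\delta=\eps^{1/4}$. In any such model, select at most $D$ times $t$ predictably, together with predictable phases $c_t$. Then
\begin{equation}\label{eq:azuma}
\Pr\Big[\text{some partial sum of }\textstyle\sum_t\log w(\theta_t-c_t)\text{ exceeds $\delta$ in modulus}\Big]\le e^{-\eps^{-1/3}}
\end{equation}
for small $\eps$. Indeed, each term has modulus at most $4b$ and conditional mean of modulus at most $12b^2$. Since $Db^2=O(\eps^{0.9}\log(1/\eps))$, the total drift is at most $\delta/2$. The maximal Azuma inequality then gives the bound $2\exp(-\Omega(\delta^2/(Db^2)))$, which implies \eqref{eq:azuma}.

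\emph{Step 3: A is close to B.} Take all $z_i$ as side information. In each model the likelihood factors over circles. The posterior of $(\varphi_k,\psi_k)$ in Model A is the posterior in Model B, reweighted by
\[
G_k(\varphi,\psi)=\prod_{\text{early }(i,k)\text{ so far}}w(\theta_{ik}-\psi-z_i\varphi).
\]
In both models, the density of the next answer is the posterior average of $w(\theta-\psi-z_i\varphi)$. For an early answer in Model B this holds because the posterior is still uniform, so that the average equals $1$.

The function $\log G_k$ is $4bDm$-Lipschitz in each variable. Apply \eqref{eq:azuma} to all circles and all points of a grid of mesh $\eps^3$. Outside an event of probability $o(1/M)$, we obtain $|\log G_k|\le2\delta$ everywhere, for all $k$ and at all times. The ratio of the two posteriors then lies in $[e^{-4\delta},e^{4\delta}]$, so $\|q_t-\tilde q_t\|_\infty=O(b\delta)$. Hence \eqref{eq:chain} is $O(Mb^2\delta^2)+o(1)=o(1)$.

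\emph{Step 4: B is close to C.} Now take all $(\varphi_k,\psi_k)$ as side information. Early answers have the same density in both models. For a late answer, Model C averages $w(\theta-\psi_k-z\varphi_k)$ over a uniform $z$. Model B averages it with weights proportional to
\[
\prod_{\text{late }(i,l)\text{ so far}}w(\theta_{il}-\psi_l-z\varphi_l).
\]
This product has at most $D$ factors. Apply \eqref{eq:azuma} to all $i$ and $z$. As before, $\|q_t-\tilde q_t\|_\infty=O(b\delta)$ outside an event of probability $o(1/M)$, and \eqref{eq:chain} is $o(1)$. Pinsker's inequality completes both comparisons.
\end{proof}

\begin{claim}\label{cl:prior}
Under $\pi_m$, the argument of $\mu$ is uniform and independent of $|\mu|$. For small $\eps$, all $r>0$ and all $m\in\mathcal S$,
\begin{equation}\label{eq:prior}
\sum_{m'\in\mathcal S}\pi_{m'}(|\mu|\ge r)\le\frac{4\eps^2}{r^2},\qquad
M\Big(\int|\mu|\,d\pi_m\Big)^2\le\eps^{1/30}.
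\end{equation}
\end{claim}

\begin{proof}
The first statement holds because $\psi$ is uniform. By \eqref{eq:dir}, $\pi_m(|\mu|\ge r)\le b_m/(mr)=2\eps^2/(b_mr)$, and this probability vanishes if $b_m<r$. Successive values of $b_m$ double, so $\sum_{b_m\ge r}1/b_m\le2/r$. This proves the first inequality. Also by \eqref{eq:dir}, $\int|\mu|\,d\pi_m\le b_m(1+\log m)/m$. So the left side of the second inequality is $O(\log^4(1/\eps)/m)$, and $m\ge\eps^{-1/20}$.
\end{proof}

\subsection*{A.4 Proof of Theorem~\ref{th:lower}}

We work in the independent model. All expectations are under the null and include the internal randomness of the test. Let $\Lambda_k(\mu)$ be the product \eqref{eq:lr} over the angles received from circle $k$. It is a martingale as the test runs. The likelihood ratio of the final transcript under alternative $m$ is
\[
\prod_k\ell_k,\qquad\ell_k=\int\Lambda_k(\mu)\,d\pi_m(\mu).
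\]
We will find one $m\in\mathcal S$ and a decomposition $\ell_k=1+a_k+e_k$ with
\begin{equation}\label{eq:goal}
\E\Big(\sum_ka_k\Big)^2+\E\sum_ka_k^2=o(1),\qquad\E\sum_k|e_k|\le10^{-3}.
\end{equation}

Suppose that \eqref{eq:goal} holds. With probability at least $0.97-o(1)$, we have $\sum|e_k|\le1/30$, and both $\sum a_k$ and $\sum a_k^2$ are $o(1)$. On that event,
\[
\log\prod_k\ell_k\ge\sum_k(a_k+e_k)-\sum_k(a_k+e_k)^2\ge-0.04 .
\]
The total variation distance between the null and alternative $m$ is therefore
\[
\E\Big(1-\prod_k\ell_k\Big)_+\le0.07+o(1).
\]
By Claim~\ref{cl:red}, some $\mathbf u,\mathbf v$ make the original rejection probability exceed its null value by at most $1/10$. Together with \eqref{eq:sep}, this proves the theorem. It remains to establish \eqref{eq:goal}.

\medskip
\noindent{\bf Adaptive tests.}
Let $\tilde\Lambda_k(\mu)$ be $\Lambda_k(\mu)$ stopped when it first reaches or exceeds $4$, and let $H_k(\mu)$ be the event that this happens. For $|\mu|\le b_m$ and small $\eps$, we have $\tilde\Lambda_k\le5$. Set
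\[
a_k=\int(\tilde\Lambda_k-1)\,d\pi_m,\qquad e_k=\int(\Lambda_k-\tilde\Lambda_k)\,d\pi_m .
\]
Each request changes only one $a_k$, by a martingale increment of modulus at most $8\int|\mu|\,d\pi_m$. By \eqref{eq:prior}, both second moments in \eqref{eq:goal} are at most $64\eps^{1/30}$, for every $m$.

Optional stopping gives
\begin{equation}\label{eq:stop}
\E|\Lambda_k-\tilde\Lambda_k|\le\E[\Lambda_k+\tilde\Lambda_k;H_k]=2\,\E[\tilde\Lambda_k;H_k]\le10\Pr[H_k].
\end{equation}
Let $\tau(\mu)$ count the requests made to a circle $k$ at a moment when $\Lambda_k(\mu)\in[3/2,4]$. Consider the potential $\sum_kF(\tilde\Lambda_k(\mu))$, where $F(x)=(x-2)_+^2$. It starts at $0$ and ends at no less than $4\sum_k\mathbf 1_{H_k(\mu)}$.

A request multiplies one $\Lambda_k$ by $1+\rho$, where $\rho$ has conditional mean $0$, second moment $2|\mu|^2$ and modulus at most $1/3$. If the process has stopped, or if $\Lambda_k<3/2$, the potential does not change. Otherwise $\Lambda_k\in[3/2,4)$. Since $F(x+y)\le F(x)+F'(x)y+y^2$, the expected increase is then at most $32|\mu|^2$. Consequently,
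\begin{equation}\label{eq:pot}
\sum_k\Pr[H_k(\mu)]\le8|\mu|^2\,\E\tau(\mu).
\end{equation}

Now fix any sequence of angles on a circle and condition on the argument of $\mu$. Claim~\ref{cl:two} confines the relevant values of $|\mu|$ to two intervals $[a,8a]$, which do not depend on $m$. By the first bound in \eqref{eq:prior}, each contributes at most $(8a)^2\cdot4\eps^2/a^2$ to the following sum:
\[
\sum_{m\in\mathcal S}\int|\mu|^2\,\mathbf 1\{\Lambda(\mu)\in[3/2,4]\}\,d\pi_m(\mu)\le512\,\eps^2 .
\]
Sum this inequality over the at most $M$ requests, and use \eqref{eq:stop} and \eqref{eq:pot}. The null law does not depend on $m$, so
\[
\sum_{m\in\mathcal S}\E\sum_k|e_k|\le80\cdot512\,\eps^2M .
\]
Recall that $|\mathcal S|\ge\log(1/\eps)/30$. If $M\le c\,\eps^{-2}\log(1/\eps)$ with $c$ small enough, some $m$ satisfies \eqref{eq:goal}.

\medskip
\noindent{\bf Nonadaptive tests.}
Given the internal randomness, circle $k$ receives a fixed number $t_k$ of requests, with $\sum t_k\le M$. Put $\lambda=\log(1/\eps)/100$ and $E_k=\{\mu:t_k|\mu|^2>\lambda\}$. Set
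\[
a_k=\int_{E_k^c}(\Lambda_k-1)\,d\pi_m,\qquad e_k=\int_{E_k}(\Lambda_k-1)\,d\pi_m .
\]
We bound expectations conditionally on the internal randomness. The bounds are uniform, so they also hold unconditionally.

The $a_k$ are independent and centered. For $\mu,\nu\notin E_k$,
\[
\E[\Lambda_k(\mu)\Lambda_k(\nu)]-1=\big(1+2\re(\bar\mu\nu)\big)^{t_k}-1\le2t_k|\mu||\nu|\,e^{2\lambda}.
\]
By \eqref{eq:prior}, both second moments in \eqref{eq:goal} are at most $2\eps^{1/30-1/50}=o(1)$. Finally, $\E|e_k|\le2\pi_m(E_k)$, so \eqref{eq:prior} gives
\[
\sum_{m\in\mathcal S}\E\sum_k|e_k|\le\sum_k\frac{8\eps^2t_k}\lambda\le\frac{800\,\eps^2M}{\log(1/\eps)} .
\]
If $M\le c\,\eps^{-2}\log^2(1/\eps)$ with $c$ small enough, some $m$ satisfies \eqref{eq:goal}. \qed

\end{document}
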